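# Which Spatial Averages Can Be Probed Through an Unknown Diffusion PDE? Sharp Conditions for Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In extremum seeking with distributed diffusion, the input of the map is the spatial integral of a temperature field, and a sinusoid applied at the boundary must show up in that integral. This paper asks which weighted integrals have this property in every medium. Weights are bounded and nonzero, and media have smooth positive coefficients with no bound on their contrast. In a duct of unknown cross-section and conductivity, the property holds if and only if the total variation of the weight is at most its magnitude at the end of its support nearest the actuator. In a rod of unknown conductivity, it holds for a positive monotone weight if and only if the mean of the weight is at most twice its value at the actuator. In dimension two and higher it holds only for constant weights: for any other weight and any finite set of frequencies, some isotropic conductivity cancels all of them exactly. The same conditions characterize the absence of zeros in the closed right half-plane in every medium. We also give conditions under which one model-free controller converges globally on quadratic maps in every medium, for any gain and frequency.

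## I. Introduction

Extremum seeking control (ESC) estimates the slope of an unknown map by correlating its output with a periodic perturbation [2]. When a PDE lies between the actuator and the map, the perturbation must survive the passage, and its phase must be known well enough to recover the sign of the slope.

Coutinho, Oliveira and Krstić [1] solved this problem for a homogeneous rod whose integrated temperature drives the map. Their motivation is temperature control in a room. The conductivity of a room is nonuniform and unknown, and some parts of the room may count more than others. This raises the question studied here: *which weighted averages can be probed, whatever the medium is?*

*Literature Review.* Diffusion was first compensated in ESC in [3]; see [4] for the general theory and [5] for unbiased designs. Building on [6], the papers [7], [1] and [8] treat distributed delay, diffusion and wave dynamics. These designs use a known model. In [8], a discrete set of probing frequencies has to be excluded.

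Less model information is needed in [9], where partial knowledge of a frequency response is assumed. The closest model-free result for diffusion is that of Guay and Dochain [10]. They place a point sensor on the heated edge of a plate with constant diffusivity and use its high-frequency phase lag to obtain local practical stability. They allow a nonlinear reaction and an unknown input sign, which we do not consider. To our knowledge, no earlier work characterizes the weights that can be probed in all media.

Several of our tools are classical. For the homogeneous rod, Pólya's theorem [11] shows that positive nondecreasing weights give only real zeros, and our integration by parts follows the Eneström–Kakeya argument behind it. Tapered resistor–capacitor ladders appear in [12], and distributed null networks in [13]. The realization of networks by high-contrast conductors is known in homogenization [14].

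*Contributions.* We answer the question for three classes of media, without a bound on the contrast.

1. For ducts, the condition is a bound on the total variation of the weight (Theorem 1).
2. For rods and positive monotone weights, the condition is that the mean weight be at most twice the weight at the actuator (Theorem 2).
3. For rooms of dimension at least two, only multiples of the uniform weight of [1] qualify, even if several frequencies are used (Theorem 3).

Sufficiency rests on a monotonicity property of thermal waves. Necessity rests on the fact that an inhomogeneous conductor can delay a heat flux with arbitrarily little loss. Theorem 4 gives the closed-loop consequences for quadratic maps.

*Organization.* Section II formulates the problem, Section III contains the results and proofs, Section IV evaluates the thresholds in examples, and Section V concludes.

*Notation.* We write $dw$ for the distributional derivative of $w$ and $\operatorname{Var}_{(0,\ell)}w=|dw|((0,\ell))\in[0,\infty]$, so jumps at the endpoints are not counted. The left limit of $w$ at $\ell$ is $w(\ell^-)$. Values of a measurable function are taken at its Lebesgue points. The volume of a set $E$ is $|E|$, and $\operatorname{sign}0=0$.

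## II. Problem Formulation

### A. A motivating example

Take the actuator of [1]:

$$\partial_t\alpha=\partial_{xx}\alpha,\qquad \partial_x\alpha(0,t)=0,\qquad \alpha(L,t)=\theta(t).$$

Let the far half of the rod count $W\ge1$ times as much as the near half, so that $\Theta=W\int_0^{L/2}\alpha\,dx+\int_{L/2}^L\alpha\,dx$. The transfer function from $\theta$ to $\Theta$ is

$$P(s)=\frac{\sinh(L\sqrt s/2)\,\big[2\cosh(L\sqrt s/2)+W-1\big]}{\sqrt s\,\cosh(L\sqrt s)}.\tag{1}$$

For $W=1$ it has no imaginary zeros. For $W=1+2\cosh\pi$ it vanishes at $s=8\pi^2 i/L^2$. A positive average can therefore miss the perturbation completely.

### B. Media and weights

All coefficients below are smooth and positive on the closed domain. A *duct* is a system

$$\rho\,\partial_t\alpha=\partial_x(\kappa\,\partial_x\alpha),\quad \partial_x\alpha(0,t)=0,\quad \alpha(L,t)=\theta(t),\quad \Theta=\int_0^L w\,\alpha\,\rho\,dx.\tag{2}$$

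Here $\rho(x)$ is the cross-section and $\kappa(x)$ is the cross-section times the conductivity, so $\Theta$ is a weighted volume integral. A *rod* is a duct with $\rho\equiv1$.

For a *room*, fix a bounded connected Lipschitz domain $\Omega\subset\mathbb R^d$, $d\ge2$, and a nonempty relatively open vent $\Gamma\subset\partial\Omega$. The system is

$$\partial_t\alpha=\operatorname{div}(\kappa\nabla\alpha),\qquad \alpha|_\Gamma=\theta(t),\qquad \Theta=\int_\Omega w\,\alpha\,dx,\tag{3}$$

with scalar $\kappa$ and zero flux on $\partial\Omega\setminus\Gamma$. In a room we set $\rho\equiv1$.

The real weight $w\in L^\infty$ is fixed and is not zero a.e. The medium ranges over all $(\rho,\kappa)$ for ducts, and over all $\kappa$ for rods and rooms.

For $\operatorname{Re}s\ge0$, the Lax–Milgram theorem gives a unique $\phi\in H^1$ that equals $1$ on the actuated boundary and satisfies

$$\int\kappa\nabla\phi\cdot\nabla h+s\int\rho\,\phi\,h=0\tag{4}$$

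for all $h\in H^1$ vanishing there. The transfer function is $P(s)=\int w\phi\rho$, with $P(0)=\int w\rho$. For $s\ne0$, the choice $h=\bar\phi-1$ gives

$$\int\phi\rho=\int\rho|\phi|^2+\frac1s\int\kappa|\nabla\phi|^2.\tag{5}$$

### C. Trajectory generation

The design in [1] has two ingredients, a compensator and a perturbation signal. The transformation behind the compensator extends to every duct. In the notation of [1], the error system becomes $\dot\vartheta=\int wu\rho$, where $u$ solves the PDE in (2) with input $U$. If $-(\kappa g')'=w\rho$ and $g'(0)=g(L)=0$, then $Z=\vartheta+\int gu\rho$ satisfies $\dot Z=P(0)U$.

The perturbation signal must be a periodic input $S(t)$ whose periodic response is $\Theta=a\sin\omega t$. Taking Fourier coefficients shows that it exists if and only if $P(i\omega)\ne0$. In that case one may take

$$S(t)=a\operatorname{Im}\big\{e^{i\omega t}/P(i\omega)\big\}.$$

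**Definition 1.** A medium is *blind at* $\omega>0$ if $P(i\omega)=0$. For a given class of media, the weight $w$ is

- *admissible* if no medium is blind at any $\omega>0$;
- *minimum phase* if, in every medium, $P$ has no zero in $\operatorname{Re}s\ge0$;
- *lagging* if, in every medium, $\operatorname{Im}P(i\omega)<0$ for all $\omega>0$.

Each of the last two properties implies the first. The last is the strict negative imaginary property of [15], required over the whole class. It allows the demodulation phase to be fixed in advance.

## III. Main Results

Sections III-A and III-B develop the tools for sufficiency and necessity. Sections III-C to III-E treat the three classes of media, and Section III-F closes the loop.

### A. Monotonicity of thermal waves

Fix a duct and $s\ne0$ with $\operatorname{Re}s\ge0$. Put

$$m(x)=\int_0^x\rho,\qquad I(x)=\int_0^x\phi\rho,$$

so that

$$I'=\rho\phi,\qquad \phi'=sI/\kappa,\qquad I(0)=0.\tag{6}$$

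**Lemma 1.** *The function $|I(x)|/m(x)$ is positive and strictly increasing on $(0,L]$.*

*Proof.* Uniqueness for (6) gives $\phi(0)\ne0$. Differentiating $I\bar\phi$ and integrating yields

$$I(x)\bar\phi(x)=\int_0^x\rho|\phi|^2+\bar s\int_0^x|I|^2/\kappa.$$

The real part is positive, so $I\ne0$ and $\phi'\ne0$ on $(0,L]$. The Cauchy–Schwarz inequality is therefore strict:

$$\operatorname{Re}(I\bar\phi)\ge\int_0^x\rho|\phi|^2>|I|^2/m.$$

Hence $(\log|I|)'=\rho\operatorname{Re}(I\bar\phi)/|I|^2>\rho/m=(\log m)'$. ∎

Define the apparent weight of $(0,x)$ by

$$F(x)=\frac1{I(x)}\int_0^x w\phi\rho.$$

**Lemma 2.** *(a) Suppose that $\operatorname{Var}_{(0,\ell)}w<\infty$ and*

$$\int_{(0,\ell)}m\,|dw|\le m(\ell)\,w(\ell^-).\tag{7}$$

*Then $\operatorname{Re}F(\ell)\ge0$, with strict inequality if $w(\ell^-)>0$.*

*(b) For every weight and $s=i\omega$,*

$$\operatorname{Im}P(i\omega)=-\omega\int_0^L\frac{|I(x)|^2}{\kappa(x)}\operatorname{Re}F(x)\,dx.\tag{8}$$

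*Proof.* Integration by parts gives

$$F(\ell)=w(\ell^-)-\int_{(0,\ell)}\frac{I(x)}{I(\ell)}\,dw(x).$$

If $dw=0$ on $(0,\ell)$, the integral vanishes. Otherwise Lemma 1 and (7) make its modulus strictly less than $w(\ell^-)$. This proves (a).

The function $\bar\phi(x)\int_0^x w\phi\rho$ equals $0$ at $x=0$ and $P(i\omega)$ at $x=L$. By (6), its derivative is $w\rho|\phi|^2-i\omega|I|^2F/\kappa$. Integrating the imaginary part gives (b). ∎

### B. Diffusive delay lines

We construct zeros in lumped models and transfer them to smooth media by a degree argument.

Let $f:B\to\mathbb C^q$ be continuous on a closed ball $B\subset\mathbb R^{2q}$. We say that $f$ has an *essential zero* if $f\ne0$ on $\partial B$ and its Brouwer degree at $0$ is nonzero. We use the following standard facts.

- A nondegenerate zero of a $C^1$ map is essential on a small ball around it.
- Essential zeros persist under small uniform perturbations. In particular, $f(B)$ contains a neighborhood of $0$.
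- They also persist when each component is multiplied by a continuous nonvanishing function on $B$, because such a factor is homotopic to $1$.

A *ladder* consists of cells $0,\dots,N$, numbered from the actuator. Cell $k$ has weight $w_k$ and capacity $m_k>0$, except that $m_0=0$ is allowed. A resistance $r_k>0$ joins cells $k-1$ and $k$. The equations are

$$\phi_0=1,\qquad \phi_{k-1}-\phi_k=s\,r_kI_k,\qquad I_k=\sum_{j=k}^Nm_j\phi_j\qquad(1\le k\le N),\tag{9}$$

and the response is $P=\sum_{k=0}^Nw_km_k\phi_k$.

Set $I_{N+1}=0$ and solve the recursion backward from any $\phi_N\neq0$. The identity

$$I_k\bar\phi_{k-1}=I_{k+1}\bar\phi_k+m_k|\phi_k|^2+\bar s\,r_k|I_k|^2$$

shows that, for $\operatorname{Re}s\ge0$, none of $I_1,\dots,I_N,\phi_0$ vanishes. Thus (9) is an invertible linear system for $\phi_1,\dots,\phi_N$, and its solution depends continuously on the data.

Put $c=w_0m_0$. Summation by parts and the relation $1=\phi_1+sr_1I_1$ give

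$$\frac P{I_1}=F+c\,\frac{\phi_1}{I_1}+s\,c\,r_1,\qquad F:=w_1+\sum_{k=1}^{N-1}(w_{k+1}-w_k)\frac{I_{k+1}}{I_1}.\tag{10}$$

Neither $F$ nor $\phi_1/I_1$ depends on $c$ or $r_1$.

**Lemma 3.** *Let $v_0,\dots,v_p\in\mathbb R$ and $0=t_0<t_1<\dots<t_p$. For an integer $\nu\ge1$ and $\varepsilon>0$, take $N=p\nu+1$, $w_N=v_p$, and*

$$m_k=\varepsilon m_{k+1},\qquad w_k=v_l,\qquad r_{k+1}=\frac{t_{l+1}-t_l}{\nu\,m_k}$$

*for $l\nu<k\le(l+1)\nu$ and $0\le l<p$. Then $F$ is independent of $m_N$, and for $s=i\omega$,*

$$\lim_{\nu\to\infty}\lim_{\varepsilon\to0}F=v_0+\sum_{l=1}^p(v_l-v_{l-1})e^{-st_l}.\tag{11}$$

*Both limits are locally uniform in $(t_1,\dots,t_p)$.*

*Proof.* Let $\tau_k=m_kr_{k+1}$. Multiplying $\phi_k-\phi_{k+1}=sr_{k+1}I_{k+1}$ by $m_k$ gives

$$I_k=(1+s\tau_k)I_{k+1}+\varepsilon(I_{k+1}-I_{k+2}),\qquad 1\le k<N.$$

The ratios $I_k/I_N$ are therefore polynomials in $\varepsilon$ and the $\tau_j$. As $\varepsilon\to0$, we get $I_{k+1}/I_1\to\prod_{j\le k}(1+s\tau_j)^{-1}$. For $k=l\nu$ this product equals

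$$\prod_{j=0}^{l-1}\Big(1+\frac{s(t_{j+1}-t_j)}{\nu}\Big)^{-\nu},$$

which tends to $e^{-st_l}$. Substitution in (10) gives (11). ∎

**Lemma 4.** *Let $V>v\ge0$ and $s=i\omega$. There are a compact interval $\Psi\subset(0,\pi)$ and $\eta>0$ with the following property. Suppose that $c>0$, that $r_2,\dots,r_N$ depend continuously on $\psi\in\Psi$, and that*

$$\big|F+c\,\phi_1/I_1-v-Ve^{-i\psi}\big|<\eta\quad\text{on }\Psi.\tag{12}$$

*Then, with $r_1=\xi/(\omega c)$, the map $(\psi,\xi)\mapsto P(i\omega)$ has an essential zero on a disc in $\Psi\times(0,\infty)$.*

*Proof.* The map $v+Ve^{-i\psi}+i\xi$ vanishes at $\psi_*=\arccos(-v/V)$, $\xi_*=V\sin\psi_*>0$. Its Jacobian there is $-V\sin\psi_*\ne0$, so the zero is essential on a small disc. Let $\Psi$ be the projection of that disc. By (10) and (12), $P/I_1$ is within $\eta$ of this map. For small $\eta$, it too has an essential zero, and so does $P$. ∎

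**Lemma 5.** *Fix $\rho$ and points $L=z_0>z_1>\dots>z_{N+1}=0$. Let $m_k$ and $w_km_k$ be the integrals of $\rho$ and $w\rho$ over $(z_{k+1},z_k)$. Let $\chi_\delta$ be a standard mollifier supported in $[-\delta,\delta]$, and put*

$$1/\kappa(x)=\delta+\sum_{k=1}^Nr_k\,\chi_\delta(x-z_k).$$

*As $\delta\to0$, the response $P(i\omega)$ of this duct tends to that of the ladder, locally uniformly in $(r_1,\dots,r_N)$.*

*Proof.* Solve (6) with $\phi(0)=1$. Since $\int1/\kappa$ is bounded, Gronwall's inequality bounds $I$ and $\phi$ uniformly. Across $[z_k-\delta,z_k+\delta]$, the function $I$ changes by $\mathcal O(\delta)$, and $\phi$ changes by $sr_kI(z_k)+\mathcal O(\delta)$. Between these intervals $\phi$ changes by $\mathcal O(\delta)$. We recover the backward recursion (9) up to $\mathcal O(\delta)$. The limit of $\phi(L)$ is nonzero, so we may normalize by it. ∎

### C. Ducts

**Theorem 1.** *Let $b\le L$ be the right endpoint of the essential support of $w$. For the class of ducts, the following are equivalent:*

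*(i) $w$ is admissible;*

*(ii) $w$ is minimum phase;*

*(iii) $w$ has bounded variation and*

$$\operatorname{Var}_{(0,b)}w\le|w(b^-)|.\tag{13}$$

*If these conditions fail, then for each $\omega>0$ the values of $P(i\omega)$ over all ducts cover a neighborhood of $0$. If they hold with $b=L$ and $w(L^-)>0$, then $w$ is lagging.*

*Proof.* Assume (iii). Then $w(b^-)\ne0$, since $w$ is not zero a.e. After a change of sign we may assume $w(b^-)>0$. For $\ell\le b$,

$$\operatorname{Var}_{(0,\ell)}w\le w(b^-)-|w(b^-)-w(\ell^-)|\le w(\ell^-).$$

Hence $w\ge0$, so $P(0)>0$. Moreover, (7) holds for every $\ell\le b$ in every duct. Lemmas 1 and 2(a) give $P(s)=F(b)I(b)\ne0$ for $\operatorname{Re}s\ge0$, $s\ne0$, which proves (ii). If $b=L$, then $\operatorname{Re}F\ge0$ everywhere and $\operatorname{Re}F>0$ near $L$, so $w$ is lagging by (8). Clearly (ii) implies (i).

Now assume that (iii) fails. We claim that there are Lebesgue points $b>x_0>\dots>x_p$ whose values $v_l=w(x_l)$ satisfy

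$$V:=\sum_{l=1}^p|v_l-v_{l-1}|>|v_0|>0.\tag{14}$$

Indeed, there is a sequence of Lebesgue points $x_0\uparrow b$ with $w(x_0)\ne0$. Any finite chain of Lebesgue points in $(0,b)$ can be preceded by them. If (14) never held, the variation along every such chain would be at most $\liminf|w(x_0)|$. Then $w$ would have bounded variation, this limit would be $|w(b^-)|$, and (13) would follow.

We may assume $v_0>0$. Define increasing times by

$$\omega t_l=\begin{cases}\psi+2\pi l,&v_l\ge v_{l-1},\\ \psi+2\pi l+\pi,&v_l<v_{l-1}.\end{cases}$$

The right side of (11) becomes $v_0+Ve^{-i\psi}$. In Lemma 3, choose $\nu$ large and then $\varepsilon$ small. Take $w_0=v_0$ and $m_0>0$ so small that (12) holds. Lemma 4 gives a family of ladders with fixed capacities and weights whose response has an essential zero.

It remains to realize this family. Every neighborhood of $x_l$ contains infinitely many Lebesgue points with values arbitrarily close to $v_l$. Choose one such point for each cell, in the order of the cells, and separate them by points $z_k$. Let $\rho$ be a small constant plus narrow mollifiers of masses $m_k$ at the chosen points. The capacities and weights in Lemma 5 are then as close as desired to those of the ladder. For small $\delta$, the essential zero persists in the resulting family of ducts. This contradicts (i) and proves the covering statement. ∎

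### D. Rods

In a rod the capacity of a cell is its length, so fewer ladders can be realized. The threshold moves accordingly.

**Theorem 2.** *Let $w$ be bounded, positive and monotone on $(0,L)$, and consider the inequality*

$$\frac1\ell\int_0^\ell w\,dx\le2\,w(\ell^-).\tag{15}$$

*For the class of rods, the following hold.*

*(a) The weight is admissible if and only if it is minimum phase, and if and only if (15) holds at $\ell=L$. Otherwise, for each $\omega>0$, the values of $P(i\omega)$ cover a neighborhood of $0$.*

*(b) The weight is lagging if and only if (15) holds for all $\ell\in(0,L]$. Otherwise, for each $\omega>0$, some rod has $\operatorname{Im}P(i\omega)>0$.*

*Proof.* Here $m(x)=x$, and monotonicity gives

$$\int_{(0,\ell)}x\,|dw|=\Big|\ell\,w(\ell^-)-\int_0^\ell w\Big|.$$

Since $w>0$, condition (7) is equivalent to (15), which also forces $w(\ell^-)>0$. Both sufficiency statements follow from Lemmas 1 and 2 and from $P(0)>0$.

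Suppose that (15) fails at $L$. Let $v_0=w(L^-)\ge0$ and $v_1=L^{-1}\int_0^Lw$, so that $V=v_1-v_0>v_0$. Use the capacities and resistances of Lemma 3 with $p=1$ and $t_1=\psi/\omega$. Normalize $\sum_{k\ge1}m_k=L$, and let cells $1,\dots,N$ be consecutive intervals of these lengths, starting from $x=L$. The weight of each cell is the mean of $w$ on it.

For fixed $\nu$ and $\varepsilon\to0$, the first $\nu$ cells shrink to $L$ and the last fills the rod. Their weights tend to $v_0$ and $v_1$, respectively. The proof of Lemma 3 then gives

$$F\to v_0+V(1+i\psi/\nu)^{-\nu}.$$

Fix $\nu$ and $\varepsilon$ so that $|F-v_0-Ve^{-i\psi}|<\eta/2$ on $\Psi$.

Now compress these intervals proportionally into $(0,L-h)$ and let cell $0$ be $(L-h,L)$. Then $c=\int_{L-h}^Lw$ is positive and tends to zero with $h$. By continuity, (12) holds for small $h$. Lemmas 4 and 5, with $\rho\equiv1$, give a family of rods whose response has an essential zero. This completes (a).

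Finally, suppose that (15) fails at some $\ell$. By (a), some rod on $(0,\ell)$ has a response with positive imaginary part. If $\ell<L$, extend its coefficient $1/\kappa$ smoothly and positively to $[0,L]$, with $\int_\ell^L1/\kappa\to0$. By (6), $\phi\to1$ uniformly on $[\ell,L]$. The response tends to that of the short rod plus the real number $\int_\ell^Lw$, so its imaginary part is eventually positive. ∎

### E. Rooms

In one dimension, heat meets the values of $w$ in a fixed order. In a room, the medium can lead it back and forth between two values any number of times.

**Lemma 6.** *Consider a ladder with $m_0=0$ whose weights lie in the essential range of $w$. Let $r=(r_1,\dots,r_N)$ range over a compact subset of $(0,\infty)^N$, and fix finitely many positive frequencies. For every $\eta>0$, there are $\lambda>0$ and smooth positive conductivities $\kappa_r$, continuous in $r$ in the uniform norm, such that*

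$$|\lambda^{-1}P_{\rm room}(i\omega)-P_{\rm ladder}(i\omega)|<\eta$$

*for all these $r$ and $\omega$.*

*Proof. Step 1: geometry.* Choose distinct Lebesgue points $x_1,\dots,x_N\in\Omega$ with $w(x_k)$ close to $w_k$, and choose $x_0\in\Gamma$. Join $x_0,\dots,x_N$, in this order, by a simple polygonal arc that lies in $\Omega$ except at $x_0$. Let its first edge be vertical in a local graph representation of $\partial\Omega$. The arc can be built one point at a time, since a simple polygonal slit attached to the boundary at one end does not disconnect a domain when $d\ge2$.

Between $x_{k-1}$ and $x_k$, mark a closed segment of length $\ell_k$ in the interior of an edge. Let $B_k$ be the ball centered at $x_k$ with volume $\lambda m_k$, and let $\tilde w_k$ be the mean of $w$ on it. For small $\lambda$, the closed balls are disjoint and lie in $\Omega$. Each meets the arc only in the unmarked subarc containing its center, and $\tilde w_k$ is close to $w_k$.

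Thicken the arc to an open tube $T\subset\Omega$ of small radius $\delta$, with its base on $\Gamma$. Its straight parts have cross-sectional area $A$. Call the cylinders around the marked segments *necks*. Removing their closures from $D=T\cup B_1\cup\dots\cup B_N$ leaves connected open sets $C_0,\dots,C_N$ at positive distances from one another, with $B_k\subset C_k$. Define

$$\kappa=\frac1\varepsilon\ \text{ on each }C_k,\qquad \kappa=\frac{\lambda\ell_k}{Ar_k}\ \text{ on neck }k,\qquad \kappa=\varepsilon\ \text{ elsewhere}.$$

*Step 2: the limit $\varepsilon\to0$.* Take any sequence $\varepsilon\to0$ along which $r$ converges. By (5) and the Cauchy–Schwarz inequality, the solutions of (4) satisfy

$$\int|\phi^\varepsilon|^2\le|\Omega|,\qquad \int\kappa|\nabla\phi^\varepsilon|^2\le\omega|\Omega|.$$

A subsequence converges weakly in $L^2(\Omega)$ and in $H^1(D)$ to a function $\phi$. It equals a constant $\phi_k$ on each $C_k$, and $\phi_0=1$ by continuity of the trace on the base of the tube.

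For a fixed Lipschitz test function, the part of the first integral in (4) outside $D$ is $\mathcal O(\sqrt\varepsilon)$. Test functions supported in $\Omega\setminus\overline D$ therefore show that $\phi=0$ there.

Define $h_k$ on $\overline D$ to be $0$ before neck $k$, affine along that neck, and $1$ after it. It extends to a Lipschitz function with compact support in $\Omega$. The axial derivative of $\phi$ has integral $A(\phi_k-\phi_{k-1})$ over the neck. Passing to the limit in (4) with $h=h_k$ gives

$$\frac\lambda{r_k}(\phi_{k-1}-\phi_k)=i\omega\int_D\phi h_k=i\omega\lambda\sum_{j\ge k}m_j\phi_j+\mathcal O(|T|^{1/2}).$$

Similarly,

$$\int w\phi=\lambda\sum_{k=1}^N\tilde w_km_k\phi_k+\mathcal O(|T|^{1/2}).$$

Thus the $\phi_k$ solve the invertible system (9) up to $\mathcal O(|T|^{1/2}/\lambda)$. Since the sequence was arbitrary,

$$\limsup_{\varepsilon\to0}\,\sup_r|\lambda^{-1}P_{\rm room}-P_{\rm ladder}|\le C\max_k|\tilde w_k-w_k|+C|T|^{1/2}/\lambda.$$

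The constant $C$ does not depend on the points, on $\lambda$ or on $\delta$. As $d\ge2$, we have $|T|\to0$ when $\delta\to0$. Choosing the points, $\lambda$, $\delta$ and $\varepsilon$ in this order makes the error less than $\eta/2$.

*Step 3: smoothing.* Extend $\kappa$ by $\varepsilon$ outside $\Omega$ and mollify it. The coefficients converge a.e. with fixed ellipticity bounds, so the solutions of (4) converge in $H^1$. The same holds along convergent sequences of $r$, so the convergence is uniform in $r$. ∎

**Theorem 3.** *For the class of rooms, a positive constant weight is minimum phase and lagging. If $w$ is not constant a.e., then for any distinct $\omega_1,\dots,\omega_q>0$ there is a smooth positive scalar conductivity for which*

$$P(i\omega_1)=\dots=P(i\omega_q)=0.$$

*Moreover, the vectors $(P(i\omega_1),\dots,P(i\omega_q))$ over all rooms cover a neighborhood of $0$ in $\mathbb C^q$. In particular, the admissible weights are exactly the nonzero constants.*

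*Proof.* The first statement follows by taking real and imaginary parts in (5), since $\phi$ is nonconstant for $s\neq0$.

Let $v\ne v'$ lie in the essential range of $w$. In Lemma 3, use the alternating levels $v,v',v,\dots,v$. The limit (11) becomes

$$v+(v'-v)\,s\int_Ee^{-st}\,dt,\qquad E=[t_1,t_2]\cup[t_3,t_4]\cup\dots\cup[t_{p-1},t_p].\tag{16}$$

Any finite union of disjoint compact intervals in $(0,\infty)$ can serve as $E$. Put $\mathbf e(t)=(e^{-i\omega_jt})_{j=1}^q$. The values of (16) at $s=i\omega_1,\dots,i\omega_q$ all vanish exactly when

$$\int_E\mathbf e(t)\,dt=\zeta^*,\qquad \zeta_j^*=\frac{v}{i\omega_j(v-v')}.\tag{17}$$

We construct a nondegenerate solution of the form $E=E_1\cup E_2$.

The functions $\cos\omega_jt$ and $\sin\omega_jt$ are linearly independent. Hence there are $2q$ positive times at which the vectors $\mathbf e(t)$ form a real basis of $\mathbb C^q$. Let $E_1$ consist of short disjoint intervals with these right endpoints. The map from the right endpoints to $\int_{E_1}\mathbf e$ is a local diffeomorphism. Its image contains a ball of some radius $\eta_1$ around its initial value $\zeta^0$.

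It suffices to find a fixed $E_2$, to the right of $E_1$, with $|\int_{E_2}\mathbf e-(\zeta^*-\zeta^0)|<\eta_1$. On a long interval $J$ to the right of $E_1$, define

$$f(t)=\frac12+\frac2{|J|}\operatorname{Re}\sum_{j=1}^q\zeta_je^{i\omega_jt},\qquad \zeta=\zeta^*-\zeta^0-\frac12\int_J\mathbf e.$$

The vector $\zeta$ stays bounded as $|J|\to\infty$. Therefore $0<f<1$ for large $|J|$, and

$$\int_Jf\,\mathbf e=\zeta^*-\zeta^0+\mathcal O(1/|J|).$$

Divide $J$ into short intervals $\Delta$, and keep in each a concentric closed interval of length $\int_\Delta f$. Their union $E_2$ satisfies $\int_{E_2}\mathbf e\to\int_Jf\mathbf e$ as the mesh tends to zero. Thus (17) has a solution that is nondegenerate with respect to the $2q$ free endpoints.

Take $m_0=0$ and $r_1=1$, so that $P=I_1F$. By Lemma 3, the response vector of a suitable family of ladders has an essential zero. Lemma 6 transfers it to a family of rooms. ∎

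### F. Convergence analysis

**Assumption 1.** The measured output is $y=y^*+\frac H2(\Theta-\Theta^*)^2$ for all $\Theta\in\mathbb R$, with unknown $y^*$, $\Theta^*$ and $H<0$.

Let $a,\omega,K>0$ be arbitrary and put $\Pi=2\pi/\omega$. On $[n\Pi,(n+1)\Pi)$, $n\ge0$, apply

$$\begin{gathered}\theta(t)=\hat\theta_n+a\cos\omega t,\qquad \hat G_n=\frac1\Pi\int_{n\Pi}^{(n+1)\Pi}\frac2a\sin(\omega t)\,y(t)\,dt,\\ \hat\theta_{n+1}=\hat\theta_n+\frac K{n+1}\operatorname{sign}\hat G_n.\end{gathered}\tag{18}$$

This is quadrature demodulation with decreasing steps of Kiefer–Wolfowitz type [16]. It uses only $y$. Define the error $\vartheta_n=P(0)\hat\theta_n-\Theta^*$.

**Theorem 4.** *Let Assumption 1 hold, and apply (18) to a duct or a room with $P(0)>0$.*

*(a) If $\operatorname{Im}P(i\omega)<0$, then for every $\hat\theta_0$ and every $\alpha(\cdot,0)\in L^2$,*

$$\vartheta_n=\mathcal O(1/n),\qquad \limsup_{t\to\infty}|\Theta(t)-\Theta^*|=a|P(i\omega)|.$$

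*(b) If $\operatorname{Im}P(i\omega)>0$, then $|\vartheta_n|\to\infty$ for some initial conditions.*

*(c) If $P(i\omega)=0$, then for every $\hat\theta_0$ there is a solution with constant $y$ and $\hat\theta_n\equiv\hat\theta_0$.*

*Proof.* On the $n$th period, write $\alpha=\hat\theta_n+a\operatorname{Re}(\phi e^{i\omega t})+\bar\alpha$. The remainder $\bar\alpha$ solves the PDE with zero boundary input. Its norm in $L^2(\rho\,dx)$ decays exponentially during each period. At the end of the period, $\bar\alpha$ jumps by a constant of size at most $K/(n+1)$. Hence $\|\bar\alpha\|=\mathcal O(1/n)$, and

$$\Theta-\Theta^*=\vartheta_n+\sigma(t)+\mathcal O(1/n),\qquad \sigma(t)=a\operatorname{Re}\{P(i\omega)e^{i\omega t}\}.\tag{19}$$

Over a period, $\sin\omega t$ is orthogonal to $1$ and to $\sigma^2$. Consequently,

$$\hat G_n=H\vartheta_n\big(-\operatorname{Im}P(i\omega)+\mathcal O(1/n)\big)+\mathcal O(1/n).\tag{20}$$

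The constants depend on the initial data only through $\|\bar\alpha(\cdot,0)\|$.

Put $\bar K=KP(0)$. In case (a), (20) gives $C$ and $n_0\ge1$ such that, whenever $n\ge n_0$ and $|\vartheta_n|>C/n$, the next step has size $\bar K/(n+1)$ and is directed toward zero. With $C'=2C+\bar K$,

$$|\vartheta_{n+1}|\le\max\Big\{|\vartheta_n|-\frac{\bar K}{n+1},\ \frac{C'}{n+1}\Big\},\qquad n\ge n_0.$$

The harmonic series diverges, so $|\vartheta_n|\le C'/n$ for some $n\ge\max\{n_0,C'/\bar K\}$. The displayed inequality preserves this bound from then on. Together with (19), this proves (a).

For (b) and (c), take $\bar\alpha(\cdot,0)=0$. In case (b), the same steps are directed away from zero, and $C,n_0$ do not depend on $\hat\theta_0$. Thus $|\vartheta_0|>C+\bar Kn_0$ implies divergence. In case (c), $\sigma=0$, so $y$ is constant on the first period and $\hat G_0=0$. The claim follows by induction. ∎

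The single controller (18) therefore converges globally in every duct when (13) holds with $b=L$ and $w(L^-)>0$, and in every room when $w\equiv1$. For a positive monotone weight, it converges globally in every rod if and only if (15) holds for all $\ell$. When the admissibility conditions of Theorems 1–3 fail, changing the demodulation phase cannot restore the correct sign in all media, because $P(i\omega)$ takes every argument.

## IV. Numerical Values of the Thresholds

The values in this section come from closed formulas; no simulation is involved.

Consider the weight of Section II-A. For $W\le3$, the zeros of (1) are real and negative. For $W>3$, its nonreal zeros satisfy

$$\frac{L\sqrt s}2=\operatorname{arcosh}\frac{W-1}2+(2j+1)\pi i,\qquad j\in\mathbb Z.$$

They reach the closed right half-plane exactly when $W\ge1+2\cosh\pi$. Theorems 1–3 give the remaining rows of the table. The room is a box of length $L$ with the vent at one end.

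| What is unknown | Values $W\ge1$ that are minimum phase |
|---|---|
| Nothing (the rod of [1]) | $W<1+2\cosh\pi\approx24.18$ |
| Conductivity of a rod | $W\le3$ |
| Conductivity and cross-section of a duct | $W\le2$ |
| Conductivity of a room | $W=1$ |

For rods, letting $\ell\downarrow L/2$ in (15) shows that this weight is lagging exactly when $W\le2$. For $2<W\le3$, a perturbation signal can be designed for each known rod, but controller (18) diverges in some rods.

For the smooth weight $w(x)=e^{-\gamma x}$, $\gamma\ge0$, admissibility in rods means $e^{\gamma L}-1\le2\gamma L$. The largest end-to-end ratio of the weight is then about $3.51$ in rods, compared with $2$ in ducts and $1$ in rooms.

## V. Conclusion

The uniform average used in [1] is distinguished among bounded weights. In dimension two and higher, it is the only one, up to a factor, that responds to a given probing frequency in every medium. In one dimension, nonuniform weights are allowed up to exact thresholds: a total variation bound in ducts, and a factor of two for positive monotone weights in rods.

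The negative results concern frequencies fixed in advance, and they use media whose contrast may be very large. They do not exclude swept or random probing. The convergence constants in Theorem 4 depend on the medium.

Two questions remain open. One is how the thresholds depend on a prescribed contrast bound. The other is the exact condition for nonmonotone weights in rods. For positive weights of bounded variation, our proofs show that $\int_{(0,L)}x\,|dw|\le Lw(L^-)$ is sufficient and that (15) at $\ell=L$ is necessary.

## References

[1] P. H. S. Coutinho, T. R. Oliveira, and M. Krstić, "Extremum seeking control for scalar maps with distributed diffusion PDEs," *IEEE Trans. Autom. Control*, vol. 70, pp. 4865–4872, 2025; arXiv:2406.01564.

[2] M. Krstić and H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica*, vol. 36, pp. 595–601, 2000.

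[3] J. Feiling, S. Koga, M. Krstić, and T. R. Oliveira, "Gradient extremum seeking for static maps with actuation dynamics governed by diffusion PDEs," *Automatica*, vol. 95, pp. 197–206, 2018.

[4] T. R. Oliveira and M. Krstić, *Extremum Seeking through Delays and PDEs*. SIAM, 2022.

[5] C. T. Yilmaz, M. Diagne, and M. Krstić, "Unbiased extremum seeking for PDEs," arXiv:2403.16462, 2024.

[6] N. Bekiaris-Liberis and M. Krstić, "Compensating the distributed effect of diffusion and counter-convection in multi-input and multi-output LTI systems," *IEEE Trans. Autom. Control*, vol. 56, pp. 637–643, 2011.

[7] D. Tsubakino, T. R. Oliveira, and M. Krstić, "Extremum seeking for distributed delays," *Automatica*, vol. 153, 2023.

[8] E. J. Muchave, P. H. S. Coutinho, T. R. Oliveira, and M. Krstić, "Extremum seeking control for wave-PDE actuation with distributed effects," arXiv:2601.02607, 2026.

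[9] J. J. Palacios Roman, M. van Berkel, W. P. M. H. Heemels, and T. van Keulen, "Stability analysis of fast extremum seeking control for Wiener systems using online complex curve fitting," *IEEE Control Syst. Lett.*, vol. 9, pp. 2993–2998, 2025.

[10] M. Guay and D. Dochain, "Dual-mode extremum seeking for diffusion systems with boundary-cost feedback," arXiv:2611.06591, 2026.

[11] G. Pólya, "Über die Nullstellen gewisser ganzer Funktionen," *Math. Z.*, vol. 2, pp. 352–383, 1918.

[12] P. G. Sulzer, "The tapered phase-shift oscillator," *Proc. IRE*, vol. 36, 1948.

[13] W. M. Kaufman, "Theory of a monolithic, null device and some novel circuits," *Proc. IRE*, vol. 48, 1960.

[14] M. Camar-Eddine and P. Seppecher, "Closure of the set of diffusion functionals with respect to the Mosco-convergence," *Math. Models Methods Appl. Sci.*, vol. 12, pp. 1153–1176, 2002.

[15] A. Lanzon and I. R. Petersen, "Stability robustness of a feedback interconnection of systems with negative imaginary frequency response," *IEEE Trans. Autom. Control*, vol. 53, pp. 1042–1046, 2008.

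[16] J. Kiefer and J. Wolfowitz, "Stochastic estimation of the maximum of a regression function," *Ann. Math. Statist.*, vol. 23, pp. 462–466, 1952.
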